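# The Effective Diameter of Factored MDPs with Markov Exogenous Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward factored MDPs in which some factors are exogenous: they form a Markov chain $Q$ that no action affects. For an i.i.d. chain, the regret is known to be at most linear in $D_{\rm endo}$, the time needed to steer the other factors. The Markov case was left open, and we settle it. To each kernel $Q$ we attach an *effective diameter* $\Psi_Q(D)$. An oracle-efficient algorithm with no optimism on the exogenous factors has leading regret $\widetilde O(\sqrt{\Psi KT})$. Here $K$ counts the nonzero entries of the transition tables, and $\Psi$ is evaluated at the order of $D_{\rm endo}$ plus the mixing time. For i.i.d. factors this improves $D_{\rm endo}$ to $\sqrt{D_{\rm endo}}$. We prove a corresponding lower bound for every irreducible $Q$. For large $K$, $D_{\rm endo}$ and $T$, the minimax regret is $\widetilde\Theta(\sqrt{D_{\rm endo}KT/\alpha(Q)})$, where $\alpha(Q)$ is an explicit measure of overlap between the rows of $Q$. It is linear in $T$ when $\alpha(Q)=0$, which can happen for a chain that is exactly stationary after two steps.

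## 1 Introduction

A factored MDP describes a large state space by one transition table per factor. If table $i$ has $N_i$ entries, oracle-efficient algorithms attain regret $\widetilde O(D(M)\sum_i\sqrt{N_iT})$, where $D(M)$ is the diameter (Xu & Tewari, 2020; Rosenberg & Mansour, 2021). Talebi et al. (2021) sharpen this with support sizes and local diameters, and their bound is linear in those diameters. The optimal tabular rate $\widetilde O(\sqrt{\mathrm{sp}(h^\star)|\mathcal S||\mathcal A|T})$ (Boone & Zhang, 2024; Zamir et al., 2026) is exponential in the number of factors.

Exogenous factors can make the diameter enormous, because the learner can only wait for their rare values. Anonymous (2027) shows that this wait is not paid when they are i.i.d. Theorem 1 of that paper bounds the regret of a plug-in algorithm by

$$\widetilde O\Big((1+D_{\rm endo})\sum_i\sqrt{N_iT}\Big).\tag{1}$$

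The paper asks whether the same holds for a Markov exogenous part, and points to the time the chain needs to forget its state.

We show that this time is not enough. An endogenous factor can store the current exogenous state and test whether the next one is a plausible successor. Passing the test is then a hidden bit of the joint state. The bit can be copied forward long after the chain has mixed, and steering to a given endogenous state need not set it. The effective diameter measures how long such a bit can last.

**Contributions.** (1) We give a plug-in algorithm for Markov exogenous factors whose regret scales with the square root of the effective diameter (Theorem 1). In the i.i.d. case its leading term is at most $\widetilde O(\sqrt{(1+D_{\rm endo})\sum_iN_i\,T})$, which improves (1) in both the prefactor and the number of factors. (2) We prove a lower bound for each exogenous kernel separately (Theorem 2). Together the bounds identify the kernels for which $D_{\rm endo}$ controls the regret, and the minimax rate for each (Corollary 1). (3) We show that bounded scopes and independent, rapidly mixing exogenous factors with full support do not restore a polynomial bound in $D_{\rm endo}$ (Theorem 3). Appendix F discusses earlier work and the techniques we borrow.

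## 2 Preliminaries

**Notation.** $C$ and $c$ denote positive universal constants that may change between lines. $\widetilde O$ and $\widetilde\Theta$ hide logarithms, and $\mathrm{sp}(f)=\max f-\min f$.

The MDP $M=(\mathcal S,\mathcal A,P,r)$ is finite, with a known reward $r\in[0,1]$ and an unknown kernel $P$. Its diameter $D(M)$ is the largest, over pairs of distinct states, of the least expected travel time from one to the other. We assume $M$ is communicating, that is, $D(M)<\infty$. Write $P_ah(s)=\sum_{s'}P(s'|s,a)h(s')$. The optimal gain and bias satisfy

$$\lambda^\star+h^\star(s)=\max_a\{r(s,a)+P_ah^\star(s)\},\tag{2}$$

and the regret is $\mathrm{Reg}_T=\sum_{t\le T}(\lambda^\star-r(s_t,a_t))$.

**Factored MDPs.** The state space is $\mathcal S=\prod_{i\le d}\mathcal S_i$, where $\mathcal S_i=\{1,\dots,|\mathcal S_i|\}$ and $|\mathcal S_i|\ge2$. The kernel is $P(s'|s,a)=\prod_iP_i(s'[i]\mid s[Z_i],a)$, with known parent scopes $Z_i$.

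**Planning oracle.** We use the oracle of Anonymous (2027). It takes a communicating factored MDP and returns a solution of (2) with a greedy policy.

## 3 Problem Setting

A known set of factors is *exogenous*: their kernels ignore the action, and their parents are exogenous. The other factors are *endogenous*. Writing $s=(y,x)\in\mathcal Y\times\mathcal X$ with $x$ the exogenous part,

$$P(y',x'\mid y,x,a)=P_{\rm endo}(y'\mid y,x,a)\,Q(x'\mid x).\tag{3}$$

Since $M$ is communicating, $Q$ is irreducible. Let $\mu$ be its stationary law. The endogenous diameter $D_{\rm endo}$ is the largest, over $(y,x)$ and $y'\neq y$, of the least expected time to reach $\{y'\}\times\mathcal X$ from $(y,x)$.

A *cell* of a factor is a row of its table. It is a parent value with an action for an endogenous factor, and a parent value alone for an exogenous one. Thus $N_i=|\mathcal S_i||\mathcal S[Z_i]||\mathcal A|$ in the first case and $N_i=|\mathcal S_i||\mathcal S[Z_i]|$ in the second. We write:

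- $N=\sum_iN_i$ for the number of entries, and $K\le N$ for the number of nonzero entries;
- $B_{\rm exo}=\sum_{i\text{ exogenous}}\sqrt{|\mathcal S_i|}$;
- $\mu_*$ for the least stationary probability of an exogenous cell. In the i.i.d. case the exogenous scopes are empty and $\mu_*=1$.

For $U\subseteq\mathcal X$, let $t(U)=\max_x\mathbb E_x\min\{t\ge0:X_t\in U\}$, with $t(\emptyset)=\infty$. We measure mixing by

$$\tau=\max\{t(U):\mu(U)\ge1/2\}.$$

This is finite even for periodic chains. It is at most $4t_{\rm mix}(1/4)$, and at most $2$ in the i.i.d. case.

**Definition 1 (Effective diameter).** *Let $D\ge1$ and $H>0$. A set $B\subseteq\mathcal X$ is* $(D,H)$-forecastable *if*

$$t(R(B))\le D,\qquad\text{where }R(B)=\{x:Q(\mathcal X\setminus B\mid x)\le D/H\}.$$

*The* catch time *of a family of sets $(B_x)_{x\in\mathcal X}$ is $\zeta=\min\{t\ge1:X_t\in B_{X_{t-1}}\}$. We call $H$* attainable *if some family of $(D,H)$-forecastable sets has $\max_x\mathbb E_x\zeta\ge H$. The* effective diameter *$\Psi_Q(D)$ is the supremum of the attainable $H$.*

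One can read $B_x$ as the successors rejected by a test of the claim "the previous state was $x$". True claims survive for $\zeta$ steps. A false claim can be scheduled, within expected time $D$, so that it passes with probability at most $D/H$. Every positive number below an attainable one is attainable, and $\Psi_Q$ is nondecreasing.

Let $t_{\rm hit}=\max_xt(\{x\})$, let $q_{\min}$ be the least positive entry of $Q$, and put

$$\alpha(Q)=\max_x\min_{x'}Q\big(\mathrm{supp}\,Q(\cdot|x)\ \big|\ x'\big).$$

So $\alpha(Q)>0$ exactly when the support of some row meets the support of every row.

**Proposition 1 (Size of the effective diameter).**

*(a) $\Psi_Q(D)\ge D$, and $D$ itself is attainable.*

*(b) If any two rows of $Q$ are within total variation distance $1-\gamma$, then $\Psi_Q(D)\le(D+1)/\gamma$. In particular $\Psi_Q(D)\le D+1$ in the i.i.d. case.*

*(c) For $D\ge t_{\rm hit}$, with $1/0=\infty$,*

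$$\frac{D}{\alpha(Q)}\le\Psi_Q(D)\le\frac{D+(1+t_{\rm hit})/q_{\min}}{\alpha(Q)}.$$

The proof is in Appendix B.

## 4 Algorithm

### 4.1 Overview

Like Hybrid-DORL-PI (Anonymous, 2027), the algorithm pools exogenous counts across actions and is optimistic on the endogenous factors only. We make two changes. The exogenous estimate is a Markov kernel. Each table row is also split into binary choices, so that the optimistic error scales with a variance while the lifted model keeps a polynomial-size description.

### 4.2 Estimation by Coins

For a factor $i$, a cell $b$ of that factor and $1\le j<|\mathcal S_i|$, define a *coin* $g=(i,b,j)$ by

$$\pi_g=\sum_{w\ge j}P_i(w|b),\qquad q_g=P_i(j|b)/\pi_g,$$

with $q_g=0$ if $\pi_g=0$. To draw factor $i$, toss the coins $j=1,2,\dots$ of the current cell, with success probabilities $q_g$. Output the index of the first success, or $|\mathcal S_i|$ if there is none. A round draws the endogenous factors first and the exogenous factors last. The next state reveals every toss. There are at most $N$ coins, and at most $K$ of them have $0<q_g<1$.

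Let $\iota_n=\log(16Nn^2/\delta)$. After $n\ge1$ tosses of $g$ with empirical mean $\hat q$, set

$$I_g=\Big\{q\in[0,1]:|q-\hat q|\le\sqrt{2q(1-q)\iota_n/n}+\iota_n/n\Big\},\qquad\tilde q_g=\frac{n\hat q+1}{n+2}.$$

For $n=0$ set $I_g=[0,1]$ and $\tilde q_g=1/2$. By concavity of $\sqrt{q(1-q)}$, the set $I_g$ is an interval. It contains $\tilde q_g$, which lies in $(0,1)$. The exogenous $\tilde q_g$ define a kernel $\widetilde Q$ with positive entries.

### 4.3 Lifting and Planning

The lifted MDP spreads a round over $L$ sub-steps. The first chooses $a$ and pays $r(s,a)$. Then comes one sub-step for each pair $(i,j)$ with $i$ endogenous. If factor $i$ is still undetermined, the planner picks an endpoint of the current coin's interval, and the coin is tossed with that probability. Results are kept in a buffer. The last sub-step copies the buffer into $y$ and draws $x'$ from $\widetilde Q(\cdot|x)$.

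This model is factored, with scopes larger than the original ones by an additive constant. We restrict it to states whose buffer agrees with the sub-step counter. It is then communicating, because either outcome of any coin can be given positive probability.

Let $\lambda_k\in[0,1]$ be $L$ times the gain returned in episode $k$, and let $h_k$ be the returned bias at the first sub-step. A *node* $u=(s,a,\omega)$ records the outcomes $\omega$ of the tosses made so far in a round. Unrolling (2) over the sub-steps gives

$$\lambda_k+h_k(s)=\max_a\{r(s,a)+V_k(s,a,\emptyset)\}.\tag{4}$$

Here $V_k(u)=h_k(s')$ if $\omega$ is complete and encodes $s'$. Otherwise, if $g$ is the next coin and $u1,u0$ are the two children of $u$,

$$V_k(u)=qV_k(u1)+(1-q)V_k(u0),\tag{5}$$

where $q$ is a maximizer over $I_g$ for an endogenous coin and $q=\tilde q_g$ for an exogenous one.

**Algorithm 1.** For episodes $k=1,2,\dots$, starting at rounds $t_k$:

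1. Record the toss counts $n_g^k$, and form $I_g$ and $\tilde q_g$.
2. Call the oracle on the lifted model.
3. Play a maximizer in (4). End the episode after a round in which some coin $g$ reaches $\max\{1,n_g^k\}$ tosses within the episode, or after $t_k$ rounds.

The algorithm is not given $Q$, $D_{\rm endo}$, $\tau$, $K$ or $T$. Each completed episode doubles a count or the time, or gives a coin its first toss. There are therefore at most $(N+1)(2+\log_2T)$ oracle calls.

## 5 Regret Analysis

**Theorem 1 (Regret upper bound).** *Let $M$ be a communicating factored MDP of the form (3). Put $\iota=\log(16NT^2/\delta)$ and*

$$H_M=\min\big\{D(M),\ 2\Psi_Q\big(2(D_{\rm endo}+\tau+1)\big)\big\}.$$

*Then $\mathrm{sp}(h^\star)\le H_M$, and with probability at least $1-\delta$ Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le C\Big(\iota\sqrt{H_MKT}+\iota^2H_MN+\iota\,(H_MB_{\rm exo}/\mu_*)^2\Big).$$

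In the i.i.d. case Proposition 1 gives $H_M\le4D_{\rm endo}+14$. The leading term is then at most

$$\widetilde O\Bigg(\sqrt{(1+D_{\rm endo})\Big(\sum_{i\text{ endo}}|\mathcal S_i||\mathcal S[Z_i]||\mathcal A|+\sum_{i\text{ exo}}|\mathcal S_i|\Big)T}\Bigg).$$

This saves a factor $\sqrt{1+D_{\rm endo}}$ over (1), and a further $\sqrt d$ when the tables have comparable sizes. The two additive terms have the same order as those absorbed in the proof of (1).

The main step of the proof is Lemma 2. It shows that a function with bounded drift and large span yields forecastable sets with a long catch time. The lemma tolerates estimation error, so it applies to the planned bias $h_k$ without any span constraint in the planner. Appendix C gives the proof of the theorem.

## 6 Lower Bound

The effective diameter is necessary for each exogenous kernel.

**Theorem 2 (Regret lower bound).** *Fix exogenous factors with any irreducible kernel $Q$. Let $|\mathcal A|\ge7$, $n=2^\ell\ge\max\{|\mathcal X|^2,1024\}$, $D\ge\max\{4(\tau+1),\ell+1\}$ and $T\ge Dn|\mathcal A|$. For every algorithm, even one that knows $Q$, there is a communicating MDP with these exogenous factors and three endogenous factors such that $D_{\rm endo}\le4D$, $K\le20n|\mathcal A|$ and*

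$$\mathbb E[\mathrm{Reg}_T]\ge c\min\Big\{T,\ \sqrt{\Psi_Q(D)\,n|\mathcal A|\,T}\Big\}.$$

Let $\mathfrak R_Q(D,K,T)$ be the minimax expected regret over communicating MDPs with the given exogenous factors, $D_{\rm endo}\le D$ and at most $K$ nonzero entries.

**Corollary 1 (Minimax regret for a given kernel).** *Let $K\ge C|\mathcal X|^2$ and $D\ge C(\tau+\log K)$. If $\Psi_Q(4D)<\infty$, then for all sufficiently large $T$,*

$$c\sqrt{\Psi_Q(D/4)KT}\le\mathfrak R_Q(D,K,T)\le C\log(KT)\sqrt{\Psi_Q(4D)KT}.$$

*Whenever also $D\ge4(1+t_{\rm hit})/q_{\min}$, the following dichotomy holds with universal constants:*

- *if $\alpha(Q)>0$, then $\mathfrak R_Q(D,K,T)=\widetilde\Theta\big(\sqrt{DKT/\alpha(Q)}\big)$ for all sufficiently large $T$;*
- *if $\alpha(Q)=0$, then $\mathfrak R_Q(D,K,T)\ge cT$ for all $T\ge DK$.*

One factor in the proof of Theorem 2 reads the whole exogenous state. The next result shows that the obstruction persists when all scopes are bounded.

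**Theorem 3 (Bounded scopes).** *For infinitely many $m$ there is a communicating MDP with $m$ exogenous and $m$ endogenous factors that has the following properties.*

- *The alphabets, the scopes and the action set have size at most $C$, and $D_{\rm endo}\le m$.*
- *The exogenous factors are independent copies of one fixed chain with positive entries, so $\tau\le C\log m$.*
- *From some initial state, every algorithm has $\mathbb E[\mathrm{Reg}_T]\ge T/8$ for all $T\le e^{m/128}/8$.*

Hence no bound of the form $\mathrm{poly}(D_{\rm endo},\tau,N,1/\mu_*)\sqrt T$ holds for Markov exogenous factors. The proofs are in Appendices D and E.

## 7 Examples

**A row with full support.** One such row gives $\alpha(Q)=1$. For large $D$ the minimax rate is then the same as for i.i.d. factors.

**A delayed coin.** Take two binary factors, a fair coin and a copy of its previous value. The chain is exactly stationary after two steps. States whose current coins differ have disjoint successor sets, so $\alpha(Q)=0$. The minimax regret is linear at constant $D$ and $K$.

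**A demand level.** Let a chain on $\{1,\dots,k\}$ give positive probability exactly to the moves of size at most one. Two rows overlap when their states are at distance at most two. So $\alpha(Q)>0$ if and only if $k\le5$.

## 8 Conclusion

With Markov exogenous factors, the prefactor of the minimax regret is the square root of the effective diameter. For large $D_{\rm endo}$ the effective diameter is $D_{\rm endo}/\alpha(Q)$ up to an additive term depending on $Q$ alone.

The results have three limits. The minimax statement ranges over all structures with $K\ge C|\mathcal X|^2$ nonzero entries, and a particular structure may be easier. For moderate $D$, the two bounds evaluate $\Psi_Q$ at arguments that differ by a constant factor. Finally, we do not claim that the additive terms of Theorem 1 are optimal, in particular their dependence on $\mu_*$.

## A Auxiliary Lemmas

We use optional stopping in the following form. If a bounded process $Z_t$ has conditional drift at most $1$ and $\theta$ is a stopping time with finite mean, then $\mathbb EZ_\theta\le Z_0+\mathbb E\theta$.

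### A.1 Functions of the exogenous chain

**Lemma 1.** *If $f:\mathcal X\to\mathbb R$ satisfies $Qf\le f+1$, then $\mu\{f\le\min f+\tau\}>1/2$. If $|Qf-f|\le1$, then $\mathrm{sp}(f)\le2\tau$.*

*Proof.* Suppose $U=\{f>\min f+\tau\}$ has $\mu(U)\ge1/2$. Start at a minimizer and stop on hitting $U$. The expected final value exceeds $\min f+\tau$, while optional stopping bounds it by $\min f+t(U)\le\min f+\tau$. This contradiction proves the first claim. For the second, apply the first to $f$ and to $-f$. The two resulting sets intersect. □

### A.2 Bias span

**Lemma 2 (Span bound).** *Let $h:\mathcal S\to\mathbb R$ and $b>0$, and write $h_y=h(y,\cdot)$. Suppose that*

*(i) $P_ah(s)\le h(s)+b$ for all $s$ and $a$;*

*(ii) for every $(y,x)$ there is a $y'$ with $Qh_{y'}(x)\ge h(y,x)-b$.*

*Then $\mathrm{sp}(h)\le bH_M$.*

*Proof.* Normalize so that $b=1$, $\min h=0$ and $\max h=2\eta>0$. Travelling from a minimizer to a maximizer and using (i) gives $2\eta\le D(M)$. Put $D'=D_{\rm endo}+\tau+1$. It remains to show that $\eta$ is attainable at $2D'$. Define

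$$B^y=\{z:h(y,z)\le\eta\},\qquad R^y=\{x:Qh_y(x)\le2D'\}.$$

*Step 1: each $B^y$ is $(2D',\eta)$-forecastable.* For $x\in R^y$, Markov's inequality gives $Q(\mathcal X\setminus B^y|x)\le2D'/\eta$. So it suffices to prove $t(R^y)\le2D'$.

Let $f(x)=\min_{y_0}h(y_0,x)$. Applying (i) at a minimizing $y_0$ gives $Qf\le f+1$. By Lemma 1, the set $U=\{f\le\tau\}$ has $\mu(U)>1/2$, so $t(U)\le\tau$.

Fix $x_0\in U$ and choose $y_0$ with $h(y_0,x_0)\le\tau$. Start $M$ there, take any action, and then steer to $y$ as fast as possible. The time $\theta=\min\{t\ge1:Y_t=y\}$ has $\mathbb E\theta\le D_{\rm endo}+1$.

The event $\{\theta=t\}$ is determined by the history before $t$ together with $Y_t$. Given these, $X_t$ has law $Q(\cdot|X_{t-1})$ by (3). Hence

$$\mathbb E\,Qh_y(X_{\theta-1})=\mathbb E\,h(Y_\theta,X_\theta)\le\tau+\mathbb E\theta\le D',$$

where the first inequality is optional stopping under (i). By Markov's inequality, $X_{\theta-1}\in R^y$ with probability at least $1/2$. In particular $R^y$ is nonempty, so $t(R^y)<\infty$.

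The law of the exogenous path does not depend on $y_0$ or on the policy. By the strong Markov property at $\theta$, the expected time to hit $R^y$ from $x_0$ is therefore at most $\mathbb E\theta+\frac12t(R^y)$. From an arbitrary start, first wait for $U$. This gives $t(R^y)\le D'+\frac12t(R^y)$, as required.

*Step 2: the catch time is long.* Let $F(x)=\max_y(h(y,x)-\eta)_+$. For each $x$, take a $y$ that maximizes $h(y,x)$, take the $y'$ given by (ii), and set $B_x=B^{y'}$. Since $h_{y'}-\eta\le0$ on $B_x$,

$$h(y,x)-\eta\le1+Q(h_{y'}-\eta)(x)\le1+\sum_{z\notin B_x}Q(z|x)F(z).$$

The right side is nonnegative, so it also bounds $F(x)$. Iterating $j$ times gives

$$F(x)\le\mathbb E_x[\min\{\zeta,j\}]+\eta\Pr\nolimits_x(\zeta>j).$$

If $\mathbb E_x\zeta<\infty$, the last term vanishes as $j\to\infty$. So $F(x)\le\mathbb E_x\zeta$ in all cases. As $\max F=\eta$, the number $\eta$ is attainable. □

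### A.3 Width of the intervals

**Lemma 3.** *Suppose coin $g$ has been tossed $n\le T$ times, and $q,q'\in I_g$. With $m=n+\iota$,*

$$|q'-q|\le12\Big(\sqrt{q(1-q)\iota/m}+\iota/m\Big).$$

*Proof.* If $n<\iota$, the right side exceeds $1$. Otherwise put $\beta=\iota/n$, $v=q(1-q)$ and $\Delta=|q'-q|$. Since $q'(1-q')\le v+\Delta$ and $\iota_n\le\iota$,

$$\Delta\le2\sqrt{2v\beta}+\sqrt{2\Delta\beta}+2\beta\le2\sqrt{2v\beta}+\Delta/2+3\beta.$$

So $\Delta\le6\sqrt{v\beta}+6\beta$, and $\beta\le2\iota/m$. □

## B Proof of Proposition 1

For (a), the empty set is $(D,D)$-forecastable, and the family $B_x=\emptyset$ has $\zeta=\infty$.

Both upper bounds follow from one inequality. For nonempty $U\subseteq\mathcal X$ and $w>0$, put

$$\gamma_{U,w}=\min_{x\in U,\ x'\in\mathcal X}\sum_z\min\{wQ(z|x),Q(z|x')\}.$$

We claim that if $\gamma_{U,w}>0$, then

$$\Psi_Q(D)\le\frac{D+w(1+t(U))}{\gamma_{U,w}}.\tag{6}$$

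Let $H>D/\gamma_{U,w}$ be attainable, with family $(B_x)$. For $x\in U$, pick $x'\in R(B_x)$. Splitting the sum over $B_x$ and its complement gives $\gamma_{U,w}\le wQ(B_x|x)+D/H$. So every visit to $U$ is followed by a catch with probability at least $\beta=(\gamma_{U,w}-D/H)/w$.

Reaching $U$ and taking one more step needs expected time at most $1+t(U)$ from any state. Hence $H\le\max_x\mathbb E_x\zeta\le(1+t(U))/\beta$, which rearranges to (6).

Part (b) is (6) with $U=\mathcal X$ and $w=1$. For the upper bound in (c), let $U$ consist of one maximizer in the definition of $\alpha(Q)$, and let $w=1/q_{\min}$. Then $\gamma_{U,w}=\alpha(Q)$.

For the lower bound in (c), let $H\alpha(Q)\le D$ and $B_x=\mathcal X\setminus\mathrm{supp}\,Q(\cdot|x)$. Each $R(B_x)$ is nonempty by the definition of $\alpha(Q)$, so $t(R(B_x))\le t_{\rm hit}\le D$. Since $\zeta=\infty$, the number $H$ is attainable. □

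## C Proof of Theorem 1 (Upper Bound)

Write $H=H_M$. We have $H\ge\max\{1,\tau\}$, by Proposition 1(a) and $\tau\le D(M)$. By (2), $h^\star$ satisfies (i) of Lemma 2 with $b=1$. At a greedy action $P_ah^\star(s)\ge h^\star(s)-1$, and the left side is an average of the numbers $Qh^\star_{y'}(x)$. So (ii) holds as well, and $\mathrm{sp}(h^\star)\le H$.

Let $t_0=C_0\,\iota(HB_{\rm exo}/\mu_*)^2$ for a large universal constant $C_0$. Call an episode *late* if $t_k\ge t_0$. Since $t_{k+1}\le2t_k$, the other episodes cost at most $2t_0$ in total. Put $m_g^k=n_g^k+\iota$.

### C.1 Failure Events

We work on the following three events.

**(E1)** *Every $q_g$ lies in $I_g$ at every sample size.* Successive tosses of a coin are i.i.d. By Bernstein's inequality, the failure probability is at most $N\sum_n2e^{-\iota_n}\le\delta/4$.

**(E2)** *For every exogenous coin $g$ and $n\le T$, the first $n$ visits to its cell produce at least $n\pi_g/2-\iota$ tosses of $g$.* The count is binomial with mean $n\pi_g$. By the Chernoff bound, it falls below $n\pi_g-\sqrt{2n\pi_g\iota}$ with probability at most $e^{-\iota}$. That threshold is at least $n\pi_g/2-\iota$, so the total failure probability is at most $\delta/16$.

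**(E3)** *For every exogenous cell, viewed as a set $U\subseteq\mathcal X$, and every $t\le T$, the number of visits before round $t$ is at least $(t-1)\mu(U)-2\tau-2\tau\sqrt{2t\iota}$.* To see this, solve $f-Qf=\mathbb 1_U-\mu(U)$. Lemma 1 gives $\mathrm{sp}(f)\le2\tau$. The centered count equals $f(X_1)-f(X_t)$ plus a martingale with increments bounded by $2\tau$. Azuma's inequality bounds the total failure probability by $\delta/16$.

By (E3), every exogenous cell $U$ has at least $t_k\mu(U)/2$ visits at the start of a late episode. For a coin $g$ of that cell, let $\rho_g=\mu(U)\pi_g$ be the stationary probability that it is tossed in a round. By (E2),

$$m_g^k\ge t_k\rho_g/4\ge t_k\mu_*\pi_g/4.\tag{7}$$

### C.2 Bias Span of the Planned Model

Fix a late episode, and let $\Delta=\max_x\mathrm{TV}(\widetilde Q(\cdot|x),Q(\cdot|x))$. Coupling the tosses bounds the distance at $x$ by $\sum_g\pi_g|\tilde q_g-q_g|$, summed over the coins of the exogenous cells at $x$. Within one cell $\sum_g\pi_gq_g\le1$. Lemma 3, (7) and Cauchy–Schwarz now give

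$$\Delta\le24B_{\rm exo}\sqrt{\frac{\iota}{t_k\mu_*}}+\frac{48B_{\rm exo}^2\,\iota}{t_k\mu_*}\le\frac1{2H}.$$

Let $\sigma=\mathrm{sp}(h_k)$. We check the hypotheses of Lemma 2 with $b=1+\Delta\sigma$.

By (E1), the true endogenous probabilities are available in (5). So $V_k(s,a,\emptyset)\ge P_ah_k(s)-\Delta\sigma$. By (4),

$$V_k(s,a,\emptyset)\le h_k(s)+1\quad\text{for all }a.\tag{8}$$

These two inequalities give (i). At a maximizer in (4) we have $V_k(s,a,\emptyset)\ge h_k(s)-1$. The left side is an average over $y'$ of $\sum_z\widetilde Q(z|x)h_k(y',z)$, which gives (ii).

Therefore $\sigma\le(1+\Delta\sigma)H\le H+\sigma/2$, that is,

$$\mathrm{sp}(h_k)\le2H.\tag{9}$$

### C.3 One Round

Fix a late episode and any pair $(s,a)$. Generate $s'$ by tossing the true coins. At a node $u$ where a coin $g$ is tossed, let $u'$ be the resulting child, and put

$$e(u)=V_k(u)-\mathbb E[V_k(u')|u],\qquad v(u)=\mathrm{Var}(V_k(u')|u).$$

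With $q$ as in (5), we have $e(u)=(q-q_g)(V_k(u1)-V_k(u0))$ and $v(u)=q_g(1-q_g)(V_k(u1)-V_k(u0))^2$. All node values lie between $\min h_k$ and $\max h_k$. Lemma 3 and (9) thus give

$$|e(u)|\le12\sqrt{\iota v(u)/m_g^k}+24H\iota/m_g^k.\tag{10}$$

At endogenous coins $e(u)\ge0$, by (E1).

Let $G$ equal $\max h_k-V_k$ on nodes and $\max h_k-h_k$ on states, so $0\le G\le2H$. Define the centered variables

$$\xi(u)=\mathbb E[V_k(u')|u]-V_k(u'),\qquad\chi(u)=\mathbb E[G(u')^2|u]-G(u')^2.$$

Summing over the tosses of the round,

$$V_k(s,a,\emptyset)-h_k(s')=\sum_ue(u)+\sum_u\xi(u).\tag{11}$$

Write $e^-=\max\{-e,0\}$. Since $\mathbb E[G(u')|u]=G(u)+e(u)$,

$$v(u)=G(u')^2+\chi(u)-(G(u)+e(u))^2\le G(u')^2-G(u)^2+\chi(u)+4He^-(u).$$

By (8), $G(s)^2-G(s,a,\emptyset)^2\le4H$. Telescoping gives

$$\sum_uv(u)\le G(s')^2-G(s)^2+4H+4H\sum_ue^-(u)+\sum_u\chi(u).\tag{12}$$

### C.4 The Planned Gain

Keep the episode fixed. Let $\nu$ be a stationary law of an optimal policy $\pi^\star$ of $M$. Its mean reward is $\lambda^\star$, and its exogenous marginal is $\mu$. Apply §C.3 with $s\sim\nu$ and $a=\pi^\star(s)$, so that $s'\sim\nu$ too.

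Put $\bar e=\mathbb E\sum_ue^-(u)$ and $\bar v=\mathbb E\sum_uv(u)$. Taking expectations in (4), (11) and (12),

$$\lambda^\star-\lambda_k\le\bar e,\qquad\bar v\le4H(1+\bar e).$$

Only exogenous coins contribute to $\bar e$. Such a coin is tossed with probability $\rho_g$, and $\rho_g/m_g^k\le4/t_k$ by (7). At most $K$ coins can have $v(u)>0$. So (10) and Cauchy–Schwarz give

$$\bar e\le24\sqrt{\iota K\bar v/t_k}+96\,\iota HN/t_k.$$

Substitute the bound on $\bar v$, and absorb the term in $\sqrt{\bar e}$ by the AM–GM inequality. This yields $\bar e\le C(\sqrt{\iota HK/t_k}+\iota HN/t_k)$. Every round $t$ of episode $k$ has $t\le2t_k$. Summing over the rounds of late episodes,

$$\sum_t(\lambda^\star-\lambda_{k(t)})\le C\big(\sqrt{\iota HKT}+\iota^2HN\big).\tag{13}$$

### C.5 The Realized Trajectory

From now on, sums over $u$ run over all tosses in late episodes up to round $T$. Let $\mathcal E=\sum_u|e(u)|$ and $\mathcal V=\sum_uv(u)$. There are at most $CN\iota$ episodes, and the played action attains the maximum in (4). So (9) and (11) give

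$$\sum_t(\lambda_{k(t)}-r(s_t,a_t))\le CHN\iota+\mathcal E+\sum_u\xi(u).\tag{14}$$

By the stopping rule, $m_g^k\ge j/2$ at the $j$-th toss of $g$. The sum of $1/m_g^k$ over the tosses of one coin is thus at most $C\iota$. By (10) and Cauchy–Schwarz,

$$\mathcal E\le C\big(\iota\sqrt{K\mathcal V}+\iota^2HN\big).\tag{15}$$

We use Freedman's (1975) inequality in the following form. For martingale differences with $|Z_j|\le b$ and a fixed $\eta\in(0,1/b]$, with probability at least $1-e^{-\iota}$,

$$\sum_jZ_j\le\eta\sum_j\mathrm{Var}(Z_j\mid\text{past})+\iota/\eta.$$

We apply it to $\chi$ and to $\xi$, each multiplied by the indicator that the episode is late and satisfies (9). This indicator is known when the episode starts, and on (E1)–(E3) it equals one in every late episode.

We have $|\chi|\le4H^2$. Squaring is $4H$-Lipschitz on $[0,2H]$, so $\mathrm{Var}(\chi(u)|u)\le16H^2v(u)$. The choice $\eta=1/(32H^2)$ gives $\sum_u\chi(u)\le\mathcal V/2+32H^2\iota$. Summing (12) over the late rounds then gives

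$$\mathcal V\le C(HT+H\mathcal E+\iota H^2N).$$

Combine this with (15) and use AM–GM twice:

$$\mathcal E\le C\big(\iota\sqrt{HKT}+\iota^2HN\big),\qquad\mathcal V\le C\mathcal V_0,\quad\text{where }\mathcal V_0=HT+\iota^2H^2N.$$

Finally $|\xi|\le2H$, and the conditional variances of $\xi$ sum to $\mathcal V$. The choice $\eta=\frac12\sqrt{\iota/\mathcal V_0}\le1/(2H)$ gives $\sum_u\xi(u)\le C\sqrt{\iota\mathcal V_0}$.

Adding $2t_0$, (13) and (14) proves the regret bound. The five failure probabilities sum to at most $\delta/2$. □

## D Proof of Theorem 2 (Lower Bound)

Let $H=\min\{T/(n|\mathcal A|),\ \max\{D,\Psi_Q(D)/2\}\}$ and $p=1/H$. Then $H\ge D$, and $H$ is attainable. Fix a family $(B_x)$ that witnesses this.

### D.1 Discounted catch times

Let $F(x)=\sum_{t\ge0}(1-p)^t\Pr_x(\zeta>t)$, which lies in $[1,H]$. With $Q^\circ(x,z)=Q(z|x)\mathbb 1\{z\notin B_x\}$,

$$F=1+(1-p)Q^\circ F.\tag{16}$$

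We claim $\max F\ge H/2$. Otherwise (16) gives $F\ge\frac12+Q^\circ F$. Iterating gives $F(x)\ge\frac12\mathbb E_x\zeta$ for all $x$, contradicting $\max_x\mathbb E_x\zeta\ge H$.

By (16), Lemma 1 applies to $-F$. So $F-1\ge H/2-\tau-1\ge H/4$ on a set of $\mu$-measure at least $1/2$. Hence

$$\mathbb E_\mu(F-1)^2\ge H^2/32.\tag{17}$$

### D.2 The instance

The endogenous factors are a *register* $w\in\{0,1\}^\ell$, a *fuse* $f\in\{0,1\}$ and a *lock* $k$. Take a full binary tree of depth at most $\ell$ whose leaves are the elements of $\mathcal X$. The values of the lock are the nodes of this tree, together with symbols $\mathsf{wait}_x$ and $\mathsf{key}_x$ for $x\in\mathcal X$.

Write $z$ for the current exogenous state. A state is *live* if $f=0$ and $k=\mathsf{key}_x$ for an $x$ with $z\notin B_x$.

Six actions are *controls*: $\mathsf{shift}_b$, $\mathsf{descend}_b$ and $\mathsf{release}_b$ for $b\in\{0,1\}$. Each pays $0$ and sets $f'=b$. The action $\mathsf{shift}_b$ shifts $b$ into the register and sends the lock to the root. The other controls keep the register and move the lock as follows.

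| Lock | $\mathsf{descend}_b$ | $\mathsf{release}_b$ |
|---|---|---|
| internal node | child $b$ | stay |
| leaf $x$ | $\mathsf{wait}_x$ with probability $1/D$, else stay | stay |
| $\mathsf{wait}_x$ with $z\in R(B_x)$ | stay | $\mathsf{key}_x$ |
| $\mathsf{wait}_x$ with $z\notin R(B_x)$ | stay | $\mathsf{key}_x$ with probability $p$, else stay |
| $\mathsf{key}_x$ | root | root |

The remaining actions are *pulls*, and they keep the register. In a live state, a pull pays $1$ and sets $k'=\mathsf{key}_z$. In any other state it pays $\frac12(1-p(F(z)-1))$, and it sets $k'=\mathsf{key}_z$ with probability $p$ and sends the lock to the root otherwise.

An *arm* is a pair of a register value and a pull. There are $J=n(|\mathcal A|-6)\ge n|\mathcal A|/7$ arms. Put

$$\varepsilon=\tfrac1{768}\sqrt{JH/(2T)}\le\tfrac1{768}.$$

In the instance $M_j$, arm $j$ sets $f'=1$ with probability $p(1-\varepsilon)$, and every other arm does so with probability $p$. In the reference instance $M_0$, all arms use $p$. The rewards are the same in all instances, and the lock starts at the root.

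**Size.** The lock has fewer than $4|\mathcal X|$ values and reads $(k,f,z)$. Each of its rows has at most two nonzero entries, for a total of at most $16|\mathcal X|^2|\mathcal A|$. The register and the fuse read $w$ and have at most $3n|\mathcal A|$ nonzero entries together. The exogenous tables have at most $|\mathcal X|^2$ entries. So $K\le20n|\mathcal A|$.

**Endogenous diameter.** To reach $(k,w,f)$, write $w$ with $\ell$ shifts and descend the tree in at most $\ell$ steps. If $k$ is a tree node, finish with $\mathsf{release}_f$. If $k$ is $\mathsf{wait}_x$ or $\mathsf{key}_x$, repeat $\mathsf{descend}_f$ at leaf $x$, which takes expected time $D$. For $\mathsf{key}_x$, then repeat $\mathsf{release}_f$, which takes expected time at most $t(R(B_x))+1\le D+1$. Hence $D_{\rm endo}\le2\ell+2D+1\le4D$.

**Communication.** An endogenous state whose lock is not a key can be held until any chosen exogenous state appears. To reach $\mathsf{key}_x$ together with $z'$, hold $\mathsf{wait}_x$ until a predecessor of $z'$ appears, and release. This succeeds with positive probability.

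### D.3 A potential function

Let $\Phi(s)$ equal $F(z)$ in live states, $D$ when the lock is a wait symbol, and $0$ elsewhere. Then $0\le\Phi\le H$. We claim that in $M_0$,

$$2r(s,a)+P^0_a\Phi(s)-\Phi(s)\le1,\tag{18}$$

with equality when $a$ is a pull and the lock is not a wait symbol.

For a pull, (16) shows that $P_a^0\Phi(s)$ is $F(z)-1$ in a live state and $p(F(z)-1)$ otherwise. The claim for pulls follows from the definition of the reward.

A control can raise the expected potential in only two ways. Descending at a leaf raises it by $D\cdot(1/D)=1$. Releasing at $\mathsf{wait}_x$, where $\Phi=D$, gives expected potential at most $HQ(\mathcal X\setminus B_x|z)\le D$ if $z\in R(B_x)$, and at most $D+pH=D+1$ otherwise. This proves (18).

After a pull, $\Phi$ vanishes unless $f'=0$. So at arm $j$ of $M_j$,

$$P_a^j\Phi=(1+\kappa)P_a^0\Phi,\qquad P^j_a\Phi^2\ge P^0_a\Phi^2,\qquad\text{where }\kappa=\frac{p\varepsilon}{1-p}\le1.\tag{19}$$

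Let $T_j$ be the number of plays of arm $j$. Sum (18) and (19) along the trajectory, which starts at $\Phi=0$. For every algorithm,

$$\mathbb E_j\sum_{t\le T}r(s_t,a_t)\le\frac T2+\frac{\kappa H}2\,\mathbb E_jT_j.\tag{20}$$

### D.4 The optimal gain

Consider playing arm $j$ forever in $M_j$, and let $\nu$ be a stationary law of the resulting chain. Its exogenous marginal is $\mu$, and it gives no mass to wait symbols. By stationarity, (19) and the equality case of (18),

$$2\lambda^\star\ge2\,\mathbb E_\nu r=1+\frac{\kappa}{1+\kappa}\mathbb E_\nu\Phi.$$

To bound $\mathbb E_\nu\Phi$ we use second moments. In $M_0$, given that a pull sets $k'=\mathsf{key}_z$, the next potential has mean $F(z)-1$. Jensen's inequality, (19) and stationarity therefore give

$$\mathbb E_\nu[F^2;\text{live}]=\mathbb E_\nu\Phi^2\ge\mathbb E_\nu[(F-1)^2;\text{live}]+p\,\mathbb E_\nu[(F-1)^2;\text{not live}].$$

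Now $F^2-(F-1)^2\le2F$ and $p(F-1)^2\le F$. So

$$2\,\mathbb E_\nu\Phi\ge p\,\mathbb E_\mu(F-1)^2-\mathbb E_\nu\Phi.$$

By (17), $\mathbb E_\nu\Phi\ge H/96$, and hence $\lambda^\star\ge\frac12+\kappa H/384$. With (20),

$$\mathbb E_j[\mathrm{Reg}_T]\ge\kappa H\Big(\frac T{384}-\frac{\mathbb E_jT_j}2\Big).\tag{21}$$

### D.5 Finding the arm

The instances $M_0$ and $M_j$ differ only in the fuse drawn at arm $j$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{p^2\varepsilon^2}{p(1-\varepsilon)(1-p)}\,\mathbb E_0T_j\le4p\varepsilon^2\,\mathbb E_0T_j.$$

By Pinsker's inequality, Jensen's inequality and $\sum_jT_j\le T$,

$$\frac1J\sum_j\mathbb E_jT_j\le\frac TJ+T\sqrt{\frac{2p\varepsilon^2T}J}\le\frac T{1024}+\frac T{768}\le\frac T{384}.$$

Since $\kappa H\ge\varepsilon$, (21) shows that some $M_j$ has expected regret at least $\varepsilon T/768\ge c\sqrt{Hn|\mathcal A|T}$. The choice of $H$ completes the proof. □

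### D.6 Proof of Corollary 1

For the lower bound, apply Theorem 2 with $D/4$ in place of $D$, with $|\mathcal A|=7$, and with $n$ the largest power of two such that $140n\le K$.

For the upper bound, apply Theorem 1 with $\delta=1/T$, noting that $2(D+\tau+1)\le4D$. In a communicating MDP, every cell and every value of a factor accounts for a nonzero entry of that factor's table. Thus $N\le K^2$. The additive terms are therefore polylogarithmic in $T$, uniformly over the class.

When $D\ge4(1+t_{\rm hit})/q_{\min}$, Proposition 1(c) gives $\Psi_Q(D/4)\ge D/(4\alpha(Q))$ and $\Psi_Q(4D)\le5D/\alpha(Q)$. This gives the case $\alpha(Q)>0$. If $\alpha(Q)=0$, then $\Psi_Q(D/4)=\infty$, and the minimum in Theorem 2 equals $T$. □

## E Proof of Theorem 3

For a constant degree $k$ and infinitely many $m$, there is a $k$-regular graph on $m$ vertices whose eigenvalues, other than the largest, have absolute value at most $k/8$ (Lubotzky et al., 1988). The expander mixing lemma (Alon & Chung, 1988) bounds the number of adjacent pairs in $U\times V$ by $k|U||V|/m+(k/8)\sqrt{|U||V|}$. If $|U|\le m/4$ and each vertex of $V$ has at least $k/2$ neighbors in $U$, this forces $|V|\le|U|/4$. Hence:

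$(\ast)$ *If $|U|\le m/4$, at most $m/16$ vertices have at least half of their neighbors in $U$.*

**The instance.** Each $x_i\in\{1,\dots,32\}$ is independently redrawn uniformly with probability $p=2^{-38}$, and is otherwise unchanged. Each $y_i$ lies in $\{1,\dots,32,\bot\}$. Let $\Gamma=\{i:y_i=x_i\}$. The reward is $|\Gamma|/m$.

For each of the $33$ symbols $w$, a *write* action sets $y'=(w,y_1,\dots,y_{m-1})$. One further action, *refresh*, sets $y_i'=x_i$ if more than half of the neighbors of $i$ lie in $\Gamma$, and $y_i'=\bot$ otherwise.

Scopes have size at most $2k+1$. Any $y$ can be written in $m$ steps and $Q$ is positive, so the MDP is communicating and $D_{\rm endo}\le m$. Fix $j$ with $(1-p)^j\le1/32$, and take $m\ge8j$.

**The optimal gain is at least $1/2$.** Suppose $|\Gamma|\ge3m/4$. By $(\ast)$, a refresh copies all but $m/16$ coordinates. So $|\Gamma|\ge3m/4$ persists unless more than $3m/16$ coordinates are redrawn. That event has probability at most $2^mp^{3m/16}\le64^{-m}$.

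Consider a policy that alternates between two phases. The first writes uniformly random words from $\{1,\dots,32\}^m$ until a completed word equals $x$. Its expected length is $m\,32^m$, whatever the past. The second refreshes until $|\Gamma|<3m/4$. Its expected length is at least $64^m$, whatever the past. Hence

$$\lambda^\star\ge\frac34\cdot\frac{64^m}{64^m+m\,32^m}\ge\frac12.$$

**No policy gets there early.** Start with $y=(\bot,\dots,\bot)$. For $t>j$, let $A_t$ count the indices $i>j$ with $x_i^t=y_{i-j}^{t-j}$. Given the history up to round $t-j$, the $x_i^t$ are independent, and each takes any specified value with probability at most $1/16$. Hoeffding's inequality gives $\Pr(A_t>m/8)\le e^{-m/128}$.

Suppose $A_t\le m/8$ for all $j<t\le T$. We show by induction that $|\Gamma_t|\le m/4$ for all $t\le T$. There are two cases.

- The last $j$ actions were writes. Then $|\Gamma_t|\le j+A_t\le m/4$.
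- Fewer than $j$ writes have occurred since the start or the last refresh. By the induction hypothesis and $(\ast)$, at most $m/16$ coordinates differed from $\bot$ just after that moment. So $|\Gamma_t|\le m/16+j\le m/4$.

The expected reward per round is therefore at most $1/4+Te^{-m/128}\le3/8$, and the expected regret is at least $T/8$. □

## F Related Work in Detail

**Factored and average-reward MDPs.** Osband & Van Roy (2014) gave the first regret bounds for factored MDPs. Turning optimism into extra actions and sub-steps is due to Xu & Tewari (2020) and Rosenberg & Mansour (2021), and our lift applies their idea to single coins. Xu & Tewari also bound the regret by a factored span, with an algorithm that is not oracle-efficient.

Our intervals have the form used by Talebi et al. (2021), who also exploit support sizes. Obtaining a square-root prefactor from the total variance of the planned bias follows Fruit et al. (2020). Splitting variance across factors appears in the episodic analyses of Tian et al. (2020) and Chen et al. (2021). The tabular bounds of Boone & Zhang (2024) and Zamir et al. (2026) are stated in terms of $\mathrm{sp}(h^\star)$, so the span bound of Theorem 1 can be inserted into them.

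**MDPs with exogenous information.** The closest work is Anonymous (2027), from which we take the model, the quantity $D_{\rm endo}$ and the plug-in approach. That paper's proof also discards an initial period and then bounds the shortfall of the planned gain. Its span argument needs i.i.d. exogenous factors, and its lower bound has no dependence on any diameter. That lower bound does isolate a cost of learning $Q$, which Theorem 2 does not address.

Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) study finite-horizon problems with known endogenous dynamics. Liang et al. show that exploration is unnecessary in their setting. Pla et al. (2026) give PAC bounds for discounted problems with i.i.d. contexts and sampling oracles. To our knowledge, the effective diameter and the criterion $\alpha(Q)>0$ have not appeared before.

**Other tools.** Measuring mixing by hitting times of large sets follows Peres & Sousi (2015). The testing step in §D.5 is the standard one of Jaksch et al. (2010), and the rewards in §D.2 use potential-based shaping (Ng et al., 1999). Appendix E relies on the classical restoration of a noisy bit by local majorities on an expander (Pippenger, 1985). Here that bit is stored in the agreement between the endogenous and exogenous factors.
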